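# Algebraic Machine Learning with and without selection: an exponential gap for the fewest-misses rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic Machine Learning writes a task as axioms of a semilattice, decomposes the freest model into irreducible components called atoms, and classifies with a subset of them. We determine how much the choice of subset matters when the encoding is as good as possible. We consider noiseless binary classification of $n$-bit inputs. Each example places its class constant below its input term, and the prediction is the class contradicted by the fewest atoms.

If all non-redundant atoms are used, then for every input encoding and all formal knowledge the prediction compares two scores, each computed from one class alone. We prove that any such classifier has worst-case expected error $\Omega(1/\log m)$ from $m\le 2^{c\sqrt n}$ examples, even when the target is a conjunction or the negation of one. For classes of $2^{\mathrm{poly}(n)}$ targets and inverse-polynomial error, the exponent $\sqrt n$ is optimal up to a factor $O(\sqrt{\log n})$. The lower bound also gives a negative answer to Goldberg's question of whether every PAC-learnable class can be learned one class at a time.

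In contrast, if the atoms that discriminate no negative training axiom are discarded, one task-independent encoding of size polynomial in $s$ and $m$ learns every Boolean circuit of size $s\ge n$, under every distribution, with expected error $O(s\log s/m)$. This is a statement about sample size, since the model has exponentially many atoms.

## 1 Introduction

A learning principle can be studied by asking what it achieves with the best possible design. For gradient descent, the design is the architecture and its initialization. For Algebraic Machine Learning (AML), it is the encoding: the terms that represent inputs and the formal knowledge added to the examples.

Martin-Maroto, Abderrahaman-Elena, Méndez and de Polavieja [1] propose that learning consists of selecting components of a subdirect decomposition. They support this with experiments and with a probabilistic analysis that assumes independent errors. They list the dependence on the encoding as a limitation, and a later study leaves the best encodings as an open problem [2]. The two issues are linked. Formal knowledge changes the components, so a good enough encoding might make selection unnecessary. It might also be that no encoding lets a simple selection rule learn complex targets.

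Here we show that neither is the case for their fewest-misses rule. All results concern two classes, noiseless labels, and examples encoded as $class_y\le T_x$. The contributions are:

1. We identify what the unselected decomposition computes. Under every encoding it compares two scores, each depending on one class only. Conversely, formal knowledge can realize any deterministic comparison of this kind between sets of examples (Theorem 1).

2. We prove that such rules need $2^{\Omega(\sqrt n)}$ examples to reach error of order $1/\sqrt n$ on conjunctions and their negations (Theorem 2). A selection of at most $n+1$ atoms learns these targets with error $O(n/m)$.

3. We give a nearly matching upper bound. With a suitable, possibly very large, encoding, $2^{O(\sqrt{n\log n})}$ examples suffice without selection for any class of $2^{\mathrm{poly}(n)}$ targets and any inverse-polynomial error (Theorem 3).

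4. We prove that a very weak selection removes the obstacle. Keeping the non-redundant atoms that discriminate at least one negative axiom, one encoding of polynomial size learns all small circuits at the rate given by Occam's razor (Theorem 4). We make no claim about running time.

## 2 Related work

**Algebraic Machine Learning.** AML was introduced in [3]. Atomized semilattices and their encodings were developed in [4, 5]. The paper [1] proves that the freest model approaches a hidden rule when it is given all the consequences of that rule, and observes that the entire freest model of a finite sample does not generalize. That observation concerns the duples that hold in the model. It leaves open whether counting atoms, under a well-designed encoding, can generalize without selection. In logical terms, atoms correspond to models of a Horn theory, and non-redundant atoms to its characteristic models [11].

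**Generative and discriminative learning.** Ng and Jordan compared naive Bayes with logistic regression [8]. Goldberg formulated PAC learning with a separate learner for each class, and asked whether this restricts what can be learned [6]. He gave algorithms for several classes, including monomials under product distributions. The closest earlier lower bound is by Long, Servedio and Simon [7], who separated the two kinds of learner on a specially constructed family of joint distributions. Theorem 2 gives a separation for a standard concept class in the distribution-free model, with no computational assumption. To our knowledge, no such separation was known, nor a general upper bound like Theorem 3.

**Universality of learning principles.** Abbe and Sandon showed that stochastic gradient descent on designed networks can emulate any efficient learner [9]; see also [10]. Theorem 4 addresses the corresponding question for AML at the level of sample size. Its proof uses the superimposed codes of Kautz and Singleton [12], the closure properties of gap functions [13], and Occam's razor [14].

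## 3 Framework

### 3.1 Encoding a classification task

A task consists of a distribution $\mu$ on $\{0,1\}^n$ and a target $h:\{0,1\}^n\to\{0,1\}$. The learner receives $m\ge1$ independent labeled examples. We write $S_i$ for the set of training inputs with label $i$. The *expected error* is the probability of misclassifying a fresh input, averaged over the sample and any internal randomness.

We identify a term with its set of component constants. An *encoding*, fixed before the data are seen, consists of:

- a finite set $C$ of constants, including $class_0$ and $class_1$;
- a term $T_x\subseteq C$ for each input $x$;
- a set $K$ of positive axioms, the *formal knowledge*.

Its size is $|C|+|K|$. As in [1], an example $(z,y)$ adds the positive axiom $class_y\le T_z$ and the negative axiom $class_{1-y}\not\le T_z$. The pixel and chain encodings of [1] are special cases.

We also write a positive axiom $T_L\le T_R$ as a rule $T_R\to T_L$, with *body* $T_R$. A set $Z\subseteq C$ is *closed* if $T_R\subseteq Z$ implies $T_L\subseteq Z$ for every positive axiom, including those from examples.

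### 3.2 Atoms of the freest model

An atom is determined by the constants above it. We represent it by the complementary set $Z$, called its pinning term in [1]. The description of the freest model in [1, Appendix A] and [4] then reads as follows, and we take it as our definition.

- The *atoms of the freest model* are the closed sets $Z\ne C$.
- The atom $Z$ is *below* a constant $c$ if $c\notin Z$.
- It is *non-redundant* if it is not an intersection of strictly larger closed sets.
- It *discriminates* the duple $class_i\le T_x$ if $T_x\subseteq Z$ and $class_i\notin Z$.

The non-redundant atoms give the subdirect decomposition of the freest model.

### 3.3 Blind and discriminative selection

Given a weight $\omega(Z)$ for each atom, define

$$D_i(x)=\sum_{Z:\ T_x\subseteq Z,\ class_i\notin Z}\omega(Z).\tag{1}$$

The *fewest-misses rule* predicts the class with the smaller $D_i(x)$. Ties are broken without looking at the training set. With weights in $\{0,1\}$, this is Eq. (11) of [1].

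Set $\omega(Z)=0$ when $Z$ is not an atom. We call the weights *blind* if, for each $i$, the weight of a set containing $class_i$ does not depend on the examples of class $i$. Thus an atom below $class_0$ alone is weighted without consulting the negative axioms it might discriminate. Keeping all non-redundant atoms is blind (Theorem 5). So is keeping only those with small upper segments, or keeping each independently with a fixed probability.

An atom is *discriminative* if it discriminates the duple of at least one negative training axiom. Keeping only the discriminative atoms is not blind in general.

## 4 Results

### 4.1 Without selection, the two classes are learned separately

A *class-wise rule* computes two real scores and predicts the class with the smaller one. The score $F_i$ depends only on the test input, the list of examples of class $i$, and a random seed shared by both scores. Ties are broken using only the test input and the seed. There is no restriction on computation. Naive Bayes, the comparison of separately trained density models, and the nearest-neighbor rule for any fixed metric are all class-wise.

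To measure the size of our encodings, call an integer-valued function $f$ *summable of size $s$* if

$$f(a)=\sum_u g(a,u),$$

where $u$ ranges over the bit strings of some length at most $s$, and $g\in\{-1,0,1\}$ is computed by a Boolean circuit of size at most $s$. If $g\ge0$, we call $f$ a *count*. Sets of inputs are passed as sorted, padded lists. Every integer function computed by a polynomial-size circuit is summable of polynomial size.

**Theorem 1.**

*i) For every encoding and all blind weights, the fewest-misses rule is class-wise.*

*ii) Let $F_0(A,x)$ and $F_1(A,x)$ be summable of size $s$, for sets $A$ of at most $m$ inputs. There is an encoding of size $\mathrm{poly}(n,m,s)$ with the following property. For every training set of at most $m$ inputs, the fewest-misses rule on all non-redundant atoms labels the training inputs correctly. On any other input $x$, it predicts the class with the smaller $F_i(S_i,x)$ whenever the two values differ.*

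The proofs are in Appendices A and C.

### 4.2 Class-wise rules need exponentially many examples

Let $\mathcal C_n$ consist of the conjunctions of literals on $n$ bits and their negations.

**Theorem 2.** *Let $L\ge2$ be even, $n\ge L^2$ and $m\le 2^L/(12L)$. For every class-wise rule there is a task with target in $\mathcal C_n$ on which the expected error from $m$ examples is at least*

$$\frac1{16L}.\tag{2}$$

*In particular, for an absolute constant $c>0$, the worst-case expected error is at least $c/\log m$ whenever $2\le m\le2^{c\sqrt n}$. These bounds hold for the fewest-misses rule with blind weights, under every encoding of any size.*

The proof is in Appendix B. An input is a ring of $L$ blocks. In each class one block is constant, the next takes two values, the next four, and so on around the ring. One class looks like half of the other, advanced by one block. A test input can then look typical of both, and the correct label is that of the class whose constant block comes first. Two separately computed scores cannot express "comes first" all the way around a ring.

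Consequently, no class-wise rule PAC-learns $\mathcal C_n$ from $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ examples. The same holds for every larger class, such as decision lists or halfspaces. If both classes must use the same score function and ties are broken by a fair coin, the bound holds for conjunctions alone, because exchanging the labels does not change the error.

**Example 1.** A small selection of atoms learns $\mathcal C_n$. Use the pixel encoding $T_x=\{c_{j,x_j}:1\le j\le n\}$, with no formal knowledge. Choose a label $y$ with $S_y\neq\emptyset$ such that no training term of the other class contains $P=\bigcap_{z\in S_y}T_z$. Such a label exists when $h\in\mathcal C_n$.

Keep the atoms with upper segments $\{class_y,c\}$ for $c\in P$. Keep also the atom whose upper segment consists of $class_{1-y}$ and the pixel constants opposite to those in $P$. These at most $n+1$ atoms satisfy all the training axioms. Their fewest-misses rule predicts $y$ exactly when $P\subseteq T_x$. This is a member of $\mathcal C_n$ consistent with the sample, so its expected error is $O(n/m)$ [14].

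### 4.3 The exponent is nearly optimal

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $H$ be any class of targets on $\{0,1\}^n$, let $0<\varepsilon\le1/2$, and let*

$$m\ \ge\ \log_2(2|H|)\;\varepsilon^{-c}\;2^{c\sqrt{n\log_2(n/\varepsilon)}}.\tag{3}$$

*Some class-wise rule has expected error at most $\varepsilon$ from $m$ examples on every task with target in $H$. The same holds for the fewest-misses rule on all non-redundant atoms, under an encoding that depends on $H$, $m$ and $\varepsilon$ and whose size we do not bound.*

The proof is in Appendix D. Take, for instance, $\varepsilon=1/(20n)$ and classes of $2^{\mathrm{poly}(n)}$ targets. Theorems 2 and 3 place the worst-case sample size without selection, under the best encoding, between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt{n\log n})}$.

### 4.4 Discriminative atoms learn every small circuit

Many learning rules give the test input each label in turn and score the two completed data sets. For Bayesian prediction, the score is the prior weight of the hypotheses that fit the completed data. Discriminative atoms realize every summable rule of this form, once each class has two training inputs.

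**Theorem 4.** *Consider the fewest-misses rule on the discriminative non-redundant atoms.*

*i) Let $\Psi(A_0,A_1)$ be summable of size $s$ on disjoint sets with $|A_0|+|A_1|\le m+1$. Assume it vanishes when either set has fewer than two elements. There are an encoding of size $\mathrm{poly}(n,m,s)$ and an integer $B>0$ such that, for every training set of at most $m$ inputs and every $x$ outside it,*

$$\left|\frac{D_0(x)-D_1(x)}B-\Big(\Psi(S_0,S_1\cup\{x\})-\Psi(S_0\cup\{x\},S_1)\Big)\right|\le\frac12.\tag{4}$$

*ii) For all $s\ge\max(n,2)$ and $m$, there is one encoding of size $\mathrm{poly}(s,m)$ whose expected error from $m$ examples is $O(s\log s/m)$, for every distribution and every target computed by a circuit of size at most $s$.*

*In both parts, the selected atoms satisfy all the training axioms.*

The proof is in Appendix C. The encoding in (ii) depends only on $n$, $m$ and $s$. Taking $s=O(n)$, it learns $\mathcal C_n$ with error $O(n\log n/m)$. If the non-discriminative atoms are put back, the same encoding obeys the lower bound (2).

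## 5 Discussion

The results give a precise sense in which learning in AML comes from selection. Positive axioms determine the decomposition, but an atom that favors one class over the other depends on the examples of only one class. Formal knowledge cannot change this. Selection by negative axioms lets the two classes interact, and Theorem 4 shows that a very weak interaction is enough.

The formal knowledge in Theorem 4 entails no new labels. In its freest model, $class_y\le T_x$ holds only when $(x,y)$ is a training example. All the generalization comes from how many irreducible components the model has of each kind.

Theorem 2 also applies outside AML. Any method that fits one model per class and compares their scores has the same worst-case obstacle, however expressive the models are.

## 6 Limitations

The lower bound is a worst-case statement. It forces error of order $1/\log m$, and we do not know whether constant error can require superpolynomially many examples. It does not apply to Sparse Crossing or to a trained readout, since both consult the two classes together. It also does not cover encodings in which the label appears on the right-hand side of the example axioms.

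Theorem 4 is not an efficient algorithm. Its axioms have polynomial size, but its model has exponentially many atoms, and its prediction depends on a small difference between two large counts. We do not claim that Sparse Crossing finds an equivalent model. Its input code also grows with $m$.

A factor $\sqrt{\log n}$ remains between the exponents in Theorems 2 and 3.

## Appendices

- **Appendix A** gives two basic facts about atoms and proves Theorem 1(i).
- **Appendix B** proves Theorem 2.
- **Appendix C** builds formal knowledge with prescribed atoms and proves Theorems 1(ii) and 4.
- **Appendix D** proves Theorem 3.

Square brackets around a statement denote its truth value, 0 or 1.

## A Atoms and class-wise scores

**Theorem 5.** *Fix an encoding and a set $Z\subseteq C$.*

*i) If $class_i\in Z$, then whether $Z$ is an atom, and whether it is non-redundant, do not depend on $S_i$.*

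*ii) Assume $class_i$ occurs in no rule body. The non-redundant atoms below $class_i$ are exactly the maximal closed sets omitting $class_i$.*

*Proof.* (i) Both properties are determined by which supersets of $Z$, including $Z$ itself, are closed. All these sets contain $class_i$, so they satisfy every rule $T_z\to class_i$.

(ii) Let $Z$ be closed and omit $class_i$. If $Z$ is maximal with these properties, every larger closed set contains $class_i$, so $Z$ is not an intersection of such sets. Otherwise, let $Z'$ be a larger closed set omitting $class_i$. The set $Z\cup\{class_i\}$ is closed, and its intersection with $Z'$ is $Z$. Hence $Z$ is redundant. □

*Proof of Theorem 1(i).* Atoms omitting both class constants contribute equally to $D_0(x)$ and $D_1(x)$. Atoms containing both contribute to neither. Therefore $D_0-D_1=F_0-F_1$, where

$$F_i=\sum_{Z:\ T_x\subseteq Z,\ class_i\notin Z,\ class_{1-i}\in Z}\omega(Z).$$

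Because the weights are blind, $F_i$ does not depend on the examples of class $1-i$. Any randomness in the encoding or the weights is part of the shared seed. □

## B The lower bound

We prove Theorem 2. Split the first $L^2$ input bits into $L$ blocks of $L$ bits, indexed modulo $L$. All other bits are zero. A *tag* is a string in $\{0,1\}^L$.

### B.1 A ring of sources

Take a complete binary tree with depths $0,\dots,2L-1$, and let $v_0,\dots,v_{2L-1}$ be its leftmost path. Choose independent uniform tags $x_0,\dots,x_{L-1}$, and let $x$ be the input with these blocks. Give $v_r$ the tag $x_{r\bmod L}$. Give every other node an independent uniform tag.

For $0\le t\le L$, *source $t$* generates an input as follows. Start at $v_t$ and take $L-1$ uniformly random steps down the tree. For $r=t,\dots,t+L-1$, write the tag of the visited node of depth $r$ in block $r\bmod L$. In every source, the leftmost walk generates $x$.

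Let $m_0$ be binomial with parameters $m$ and $1/2$, and let $m_1=m-m_0$. Given the tags and these sizes, draw independently for each $t$ a list $A_t$ of $m_{t\bmod2}$ inputs from source $t$. Using the same seed for all $t$, put

$$f_t=F_{t\bmod2}(A_t,x).$$

### B.2 Some comparison must fail

For $0\le t<L$, consider the training set in which $A_t$ has label $t\bmod2$ and $A_{t+1}$ has the other label. Let $E_t$ be the event that the rule, given this training set, does not predict $t\bmod2$ at $x$.

If no $E_t$ occurs, then $f_0\le f_1\le\dots\le f_L$. For fixed $x$ and seed, ties always favor the same class. Both labels are predicted along the sequence, so at least one inequality is strict. Hence $f_0<f_L$.

Sources $0$ and $L$ use disjoint sets of nodes, and their leftmost paths carry the same tags. Since $L$ is even, they also use the same sample size and the same score function. Conditionally on $x$, $m_0$ and the seed, $f_0$ and $f_L$ are therefore independent and identically distributed. It follows that $\Pr(f_0<f_L)\le1/2$.

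Thus some $E_t$ occurs with probability at least $1/2$, and there is an index $t$ with

$$\Pr(E_t)\ge\frac1{2L}.\tag{5}$$

Fix this index.

### B.3 From a failed comparison to a task

Modify the tree. Whenever a descendant of $v_{t+1}$ at depth $t+L$ has tag $x_t$, replace that tag by an independent uniform tag different from $x_t$. This leaves source $t$ unchanged.

Define a random task as follows. With probability $1/2$, draw an input from source $t$ and label it $t\bmod2$. Otherwise, draw from the modified source $t+1$ and give the other label. Block $t$ always equals $x_t$ in the first case and never does in the second. The target is therefore the conjunction "block $t$ equals $x_t$" or its negation, and it belongs to $\mathcal C_n$.

Reading the walks of $A_t$ and $A_{t+1}$ in the modified tree gives the two class lists of a sample of size $m$ from this task. They differ from the original lists only if a walk of source $t+1$ ends at a modified node. A walk ends at $v_{t+L}$ with probability $2^{1-L}$, and any other end node was modified with probability $2^{-L}$. The lists therefore change with probability at most

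$$3m\,2^{-L}\le\frac1{4L}.$$

By (5), the rule trained on this sample misclassifies $x$ with probability at least $1/(4L)$.

It remains to replace $x$ by a fresh test input. The tags used by source $t$ are independent and uniform. Given them, the tags at depth $t+L$ below $v_{t+1}$ are, after the modification, independent and uniform among the tags other than $x_t$. The joint law of all these tags is thus invariant under the automorphisms of the subtree rooted at $v_{t+1}$.

These automorphisms preserve the task, and they act transitively on the walks of source $t$ that pass through $v_{t+1}$. So the joint law of the task, the sample and $x$ does not change if $x$ is replaced by the input read along an independent uniform walk of this kind.

A fresh test input comes from source $t$ and passes through $v_{t+1}$ with probability $1/4$. The expected error, averaged over the random task, is therefore at least $1/(16L)$. Some fixed task attains this bound, which proves (2).

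For the second statement, take the least even $L\ge2$ with $m\le2^L/(12L)$, which is $O(\log m)$. The last statement follows from Theorem 1(i). □

## C Formal knowledge with prescribed atoms

### C.1 The construction

Call a pair $(I,J)$ of sets of inputs *admissible* if the sets are disjoint and $|I\cup J|\le m+1$.

**Theorem 6.** *Let $w_0$ and $w_1$ be counts of size $s$ on admissible pairs. There are an encoding of size $\mathrm{poly}(n,m,s)$ and an integer $B>0$ such that the following hold for all disjoint $S_0,S_1$ and each class $i$.*

*i) No non-redundant atom is below both class constants.*

*ii) The non-redundant atoms below $class_i$ consist of one group for each admissible pair with $I\subseteq S_i$ and $J\cap S_i=\emptyset$, and at most $B/2$ further atoms. The group of $(I,J)$ has $B\,w_i(I,J)$ atoms. Each of them discriminates $class_i\le T_z$ exactly when $z\in J$.*

*iii) For any $x,z\notin S_i$, possibly equal, some non-redundant atom discriminates both $class_i\le T_x$ and $class_i\le T_z$.*

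*Proof.* **Input terms.** Choose a prime $q$ with $(m+1)n<q\le2(m+1)n$. The *input constants* are the elements of $\mathbb F_q^2$. Following [12], let $T_x$ be the graph of the polynomial over $\mathbb F_q$ whose $n$ coefficients are the bits of $x$. Each term has $q$ constants, and two different terms share fewer than $n$. Hence no term is contained in a union of $m+1$ other terms.

For an admissible pair, define

$$O=\bigcup_{z\in I\cup J}T_z,\qquad P_z=T_z\setminus\bigcup_{z'\in(I\cup J)\setminus\{z\}}T_{z'}\quad(z\in I),\qquad V=O\setminus\bigcup_{z\in I}P_z.$$

The sets $P_z$ are nonempty and pairwise disjoint. The input terms contained in $V$ are exactly those of $J$. The input terms contained in $V\cup P_z$ are exactly those of $J\cup\{z\}$.

**Auxiliary constants.** We make the following construction separately for each class $i$. Take a circuit of fan-in two that reads $(I,J,u)$. It accepts exactly when its input encodes an admissible pair and $u$ is one of the strings counted by $w_i(I,J)$. For all input constants $c,c'$, give it additional wires

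$$in_c=[c\in V],\qquad out_c=[c\notin O],\qquad same_{c,c'}=[c,c'\text{ lie in the same }P_z].$$

For each wire $a$, introduce two *wire constants* $a^0$ and $a^1$, representing its possible values. Make a list of the following *bad patterns*:

- for each gate, every assignment of values to its wires that contradicts the gate;
- the single constant stating that the circuit rejects;
- the set $\{c,in_c^0\}$, for each input constant $c$.

By repeating patterns, make the lists for the two classes have the same length $r$. Let $N$ be the total number of input and wire constants, and put $b=N+1$ and $B=2^{br}$. For each entry $\pi$ of the list and each $1\le k\le b$, introduce two *pad constants* $p^0_{\pi,k}$ and $p^1_{\pi,k}$.

**Axioms.** The formal knowledge for class $i$ consists of the rules

$$\begin{aligned}
&\text{(K1)} & \{a^0,a^1\}&\to class_i,\\
&\text{(K2)} & \{in_c^1\}&\to c,\\
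&\text{(K3)} & \{out_c^1,c\}&\to class_i,\\
&\text{(K4)} & \{same^1_{c,c'},c\}&\to c',\\
&\text{(K5)} & \{p^0_{\pi,k},p^1_{\pi,k}\}&\to\pi,\\
&\text{(K6)} & \{e\}&\to class_{1-i},
\end{aligned}$$

where $e$ ranges over the wire and pad constants of class $i$. The total size is polynomial.

**Reduction to cores.** No class constant occurs in a rule body. By Theorem 5(ii), we must describe the maximal closed sets $Z$ omitting $class_i$. Such a set contains $class_{1-i}$, which proves (i). By (K6), it contains no auxiliary constant of the other class.

Call a set of input constants and class-$i$ wire constants a *core* if it respects (K2) and (K4), and contains no body of (K1), no body of (K3), and no $T_z$ with $z\in S_i$. Then $Z$ consists of $class_{1-i}$, a core $Y$, and pads that respect (K5). Enlarging the core preserves (K5). Thus $Z$ is maximal exactly when $Y$ is a maximal core and the pads are maximal given $Y$.

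If $\pi\subseteq Y$, all pads of $\pi$ must be present. If $\pi\not\subseteq Y$, exactly one pad from each of its $b$ pairs must be present, which gives $2^b$ choices.

Call a maximal core *clean* if it contains no bad pattern. A clean core gives exactly $B$ atoms. Every other maximal core gives at most $B2^{-b}$. There are at most $2^N$ cores, so those that are not clean give at most $B/2$ atoms in total.

**Clean cores.** A maximal core contains exactly one constant of each wire. Indeed, (K1) excludes having both, and if both were absent we could add $a^0$. A clean core therefore describes an accepting computation on some $(I,J,u)$. By (K2) and the patterns $\{c,in_c^0\}$, its input constants are exactly $V$.

Conversely, fix an accepting computation, and let $Y$ consist of its wire constants and $V$. This set contains no bad pattern. It is a core exactly when $J\cap S_i=\emptyset$. Assume this, and consider the ways to enlarge it:

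- Adding a wire constant triggers (K1).
- Adding an input constant outside $O$ triggers (K3).
- Adding a constant of $P_z$ forces all of $P_z$ by (K4). The set $Y\cup P_z$ is a core exactly when $z\notin S_i$.

Hence $Y$ is maximal exactly when $I\subseteq S_i$. Each pair $(I,J)$ has $w_i(I,J)$ accepting computations, and the resulting atoms contain exactly the input terms of $J$. This proves (ii).

For (iii), note that every rule of the formal knowledge has an auxiliary constant in its body. The set $T_x\cup T_z\cup\{class_{1-i}\}$ contains no other input term, so it is closed. Extend it to a maximal closed set omitting $class_i$. □

By (iii) with $x=z$, the duple of each negative training axiom is discriminated by a non-redundant atom, which is then discriminative. So both the non-redundant atoms and their discriminative subset satisfy all training axioms. At a training input with label $y$, both give $D_y=0<D_{1-y}$.

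We use two elementary closure properties of summable functions [13]. First, a signed sum over subsets of a list of at most $m+1$ inputs preserves summability, with polynomial growth in size, because the subsets can be appended to $u$. The same holds for sums over such lists. Second, if $f$ is summable of size $s$, then $f+2^s$ is a count of polynomial size, because each $1+g(a,u)$ is nonnegative.

### C.2 Proof of Theorem 1(ii)

By Möbius inversion,

$$F_i(A,x)=\sum_{I\subseteq A}\hat F_i(I,x),\qquad \hat F_i(I,x)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}F_i(I',x).$$

Put $w_i(I,\{x\})=W+\hat F_i(I,x)$, and $w_i(I,J)=W$ when $|J|\ne1$. For a suitable power of two $W$, both functions are counts of polynomial size. Apply Theorem 6.

Let $x$ lie outside the training set. The groups that discriminate $class_i\le T_x$ are those with $x\in J$. Through $I=R\cap S_i$ and $J=R\setminus S_i$, they correspond bijectively to the sets $R$ of at most $m+1$ inputs that contain $x$. The number $M$ of these sets does not depend on $i$. Therefore

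$$0\le\frac{D_i(x)}B-\big(WM+F_i(S_i,x)\big)\le\frac12.$$

The scores are integers, so the class with the smaller score has the smaller $D_i(x)$. □

### C.3 Proof of Theorem 4(i)

For disjoint sets $A$ and $A'$, define

$$E_{I,J}(A,A')=[I\subseteq A]\,[J\cap A=\emptyset]\,[J\cap A'\ne\emptyset].$$

In Theorem 6, the group $(I,J)$ of class $i$ is present and discriminative exactly when $E_{I,J}(S_i,S_{1-i})=1$.

**An expansion.** Let $G(A,A')$ be summable on admissible pairs, and let it vanish when either set is empty. We claim that

$$G(A,A')=\sum_{(I,J):\ I\ne\emptyset}v(I,J)\,E_{I,J}(A,A'),\tag{6}$$

where the sum is over admissible pairs and $v$ is summable, with polynomial growth in size.

Möbius inversion in both arguments writes $G$ as a combination of products $[I\subseteq A][R\subseteq A']$, with $(I,R)$ admissible and both sets nonempty. By inclusion–exclusion,

$$[R\subseteq A']=\sum_{\emptyset\ne Q\subseteq R}(-1)^{|Q|+1}[Q\cap A'\ne\emptyset].$$

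Moreover,

$$[I\subseteq A]\,[Q\cap A'\ne\emptyset]=\sum_{J\subseteq Q}E_{I\cup(Q\setminus J),\,J}(A,A'),$$

because only $J=Q\setminus A$ can contribute, and $A'$ is disjoint from $A$. Substitution gives (6). The coefficients are signed sums over short lists, so they are summable.

**The weights.** Apply (6) to

$$G_0(A,A')=-\Psi(A,A'),\qquad G_1(A,A')=-\Psi(A',A),$$

obtaining $v_0$ and $v_1$. Put $w_i(I,J)=W+v_i(I,J)$ when $I\ne\emptyset$, and $w_i(\emptyset,J)=0$. Choose the power of two $W$ so that both are counts of polynomial size, and apply Theorem 6.

For $x$ outside the training set, $D_i(x)/B$ exceeds

$$\sum_{I\ne\emptyset,\ x\in J}\big(W+v_i(I,J)\big)\,E_{I,J}(S_i,S_{1-i})\tag{7}$$

by an amount in $[0,1/2]$.

The coefficient of $W$ in (7) is the number of sets $I\cup J$ of at most $m+1$ inputs that contain $x$ and meet both $S_0$ and $S_1$. It is the same for both classes.

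For the remaining part, use the identity

$$[x\in J]\,[J\cap A'\ne\emptyset]=[x\in J]+[J\cap A'\ne\emptyset]-[J\cap(A'\cup\{x\})\ne\emptyset].$$

By (6), the terms of (7) involving $v_i$ sum to

$$G_i(S_i,\{x\})+G_i(S_i,S_{1-i})-G_i(S_i,S_{1-i}\cup\{x\}).$$

The first term is zero by the assumption on $\Psi$. The second equals $-\Psi(S_0,S_1)$ for both classes. Subtracting the expression for $i=1$ from that for $i=0$ gives (4). □

### C.4 Proof of Theorem 4(ii)

Describe the circuits of size at most $s$ by bit strings of length $d=O(s\log s)$, so that every string describes some circuit. Let $N(A_0,A_1)$ be the number of descriptions whose circuit is 0 on $A_0$ and 1 on $A_1$. Define

$$\Psi(A_0,A_1)=\begin{cases}N(A_0,A_1)-2^d-1&\text{if }|A_0|,|A_1|\ge2,\\0&\text{otherwise.}\end{cases}$$

This function is summable of size $\mathrm{poly}(s,m)$. Use the encoding of part (i).

Fix a task with target $h$. Let $\mathcal E$ consist of the following sets:

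- the error sets of the described circuits;
- the sets $h^{-1}(y)$ with at most one point removed;
- the complements of two-point sets.

Since $s\ge n$, we have $\ln|\mathcal E|=O(s\log s)$. Let $\rho$ be the largest $\mu$-measure of a member of $\mathcal E$ that contains no training input. The union bound of [14] gives $\Pr(\rho>t)\le|\mathcal E|e^{-tm}$, and hence

$$\mathbb E\rho\le\frac{\ln|\mathcal E|+1}m.$$

It suffices to show that the error is at most $2\rho$. Training inputs are classified correctly, so consider inputs $x$ outside the sample. Up to exchanging the labels, there are four cases.

1. Both classes have at least two inputs. By (4), the rule follows the majority of the consistent descriptions whenever there is one. At each misclassified input, at least half of them are wrong. Each has error at most $\rho$, so the rule has error at most $2\rho$.

2. $S_1=\{z\}$ and $|S_0|\ge2$. The first value of $\Psi$ in (4) is negative and the second is zero, so the rule predicts 0. Its errors lie in $h^{-1}(1)\setminus\{z\}$, which has measure at most $\rho$.

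3. $S_1=\emptyset$. No atom below $class_0$ is discriminative, so $D_0(x)=0$. Theorem 6(iii), with $z\in S_0$, gives $D_1(x)\ge1$. The errors lie in $h^{-1}(1)$, which has measure at most $\rho$.

4. Each class has one input. The errors lie in the complement of these two points, which has measure at most $\rho$. □

## D The upper bound

We prove Theorem 3. Each class claims regions of the input space at several levels, with smaller regions at higher levels. We arrange that the part of a claim belonging to the other class is small enough for that class to claim it one level higher.

### D.1 The rule

Put

$$k=\left\lceil\sqrt{n\log_2(n/\varepsilon)}\right\rceil,\quad \kappa=2^k,\quad R=\lfloor n/k\rfloor,\quad \eta=\varepsilon^2,\quad \gamma=\frac{\eta}{2(R+1)}.$$

Let $\mathcal G$ consist of the sets $h^{-1}(0)$ and $h^{-1}(1)$ for $h\in H$. A *candidate of level $\ell$* is an intersection of at most $\ell(n\kappa+1)$ members of $\mathcal G$ that has at most $2^n\kappa^{-\ell}$ points. The whole cube is a candidate of level 0. Every candidate of level $R+1$ is empty.

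For each $\ell=0,\dots,R$, the learner of class $i$ repeats the following steps for as long as the first is possible. All choices are made in a fixed order.

1. Take a candidate $A$ of level $\ell$ that contains at least $\gamma^{\ell+1}m$ points of $S_i$ not covered by its earlier claims of that level.
2. While some $G\in\mathcal G$ satisfies $S_i\subseteq G$ and $|A\setminus G|>|A|/\kappa$, replace $A$ by $A\cap G$.
3. Record $A$ as a *claim* of level $\ell$.

Step 2 removes no point of $S_i$. It makes at most $n\kappa$ replacements, since $2^n(1-1/\kappa)^{n\kappa}<1$. Each class makes at most $\gamma^{-\ell-1}$ claims of level $\ell$.

Let $\sigma_i(x)$ be the highest level of a claim of class $i$ containing $x$, or $-1$ if there is none. Let $g$ predict the class with the larger $\sigma_i(x)$, with ties going to class 0.

### D.2 Training error

Let $h\in H$ be the target. Suppose $g$ misclassifies $z\in S_i$, so that $\sigma_i(z)\le\ell$, where $\ell=\sigma_{1-i}(z)$.

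If $\ell=-1$, then $z$ is uncovered at level 0. Fewer than $\gamma m$ points of $S_i$ have this property.

Otherwise $z$ lies in a level-$\ell$ claim $A$ of class $1-i$. The set $h^{-1}(1-i)$ contains $S_{1-i}$, so the stopping condition of step 2 gives

$$|A\cap h^{-1}(i)|\le|A|/\kappa.$$

Thus $A\cap h^{-1}(i)$ is a candidate of level $\ell+1$. It contains $z$, so $\ell<R$.

The point $z$ is not covered by the level-$(\ell+1)$ claims of class $i$. By the stopping condition of step 1, this candidate contains fewer than $\gamma^{\ell+2}m$ such points of $S_i$. Summing over the at most $\gamma^{-\ell-1}$ choices of $A$ gives at most $\gamma m$ points for each $\ell$.

Over both classes and $\ell=-1,\dots,R-1$, the classifier $g$ therefore misclassifies at most $2(R+1)\gamma m=\eta m$ distinct training inputs.

### D.3 Test error

The classifier $g$ is determined by at most $2(R+1)\gamma^{-R-1}$ claims. Each claim is an intersection of at most $(R+1)(n\kappa+1)$ members of $\mathcal G$. So $g$ belongs to a fixed family whose size has natural logarithm

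$$\Lambda=O\big((R+1)^2\,n\kappa\,\gamma^{-R-1}\log(2|H|)\big).$$

Fix a member of this family, with error set $E$, and let $N_E$ be the number of distinct training inputs in $E$. Changing one example changes $N_E$ by at most one. The bounded differences inequality [15] gives

$$\Pr(N_E\le\mathbb EN_E-\eta m)\le e^{-2\eta^2m}.$$

Assume

$$m\ge\frac{\Lambda+\ln(1/\eta)}{2\eta^2}.\tag{8}$$

By a union bound and Section D.2, with probability at least $1-\eta$ the error set $E$ of $g$ satisfies

$$\sum_{x\in E}\big(1-(1-\mu(x))^m\big)\le2\eta m.\tag{9}$$

Call $x$ *light* if $m\mu(x)\le1/\varepsilon$. For a light point,

$$1-(1-\mu(x))^m\ge\frac{m\mu(x)}{1+m\mu(x)}\ge\frac{\varepsilon m\mu(x)}2.$$

By (9), the light points of $E$ have total measure at most $4\eta/\varepsilon=4\varepsilon$. The points that are not light and are missed by the sample have expected total measure at most $e^{-1/\varepsilon}\le\varepsilon$.

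The final rule gives each training input its own label and follows $g$ elsewhere. It is class-wise, since each class can give its own inputs the best possible score. Its expected error is at most $\eta+4\varepsilon+\varepsilon\le6\varepsilon$.

To bound the sample size, note that $R\le\sqrt{n/\log_2(n/\varepsilon)}$ and $\log(1/\gamma)=O(\log(n/\varepsilon))$. Hence

$$\kappa\,\gamma^{-R-1}\le(n/\varepsilon)^{O(1)}\,2^{O(\sqrt{n\log(n/\varepsilon)})}.$$

After replacing $\varepsilon$ by $\varepsilon/6$, condition (3) with a large enough $c$ implies (8).

Finally, the integer scores $F_i(S_i,x)=i-2\sigma_i(x)$ never tie, and their comparison gives $g$. They are functions on a finite set, so they are summable of some size. Theorem 1(ii) provides an encoding whose fewest-misses rule on all non-redundant atoms is exactly the final rule. □
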